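\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\Az}{\mathbf{A}_{\zeta}}
\newcommand{\tA}{\tilde{\mathbf{A}}}
\DeclareMathOperator{\arccot}{arccot}

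\begin{document}

\title{\LARGE\bf Exact Limits of Global Recovery for Planar Linear Minimum-Phase\\ Safety Filters: Moving References and State-Dependent Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control barrier function (CBF) safety filter with one affine minimum-phase constraint is known to keep a stable planar single-input linear loop globally stable at every constant gain. We determine how far this guarantee extends when the set point is replaced by a reference that satisfies the CBF condition with a positive margin. All such references are tracked from all initial states if and only if the nominal loop is not underdamped or an explicit multiplier is at most one. Whenever the multiplier exceeds one, there are smooth periodic references of this kind whose region of attraction has, inside the safe set, a boundary of Hausdorff dimension arbitrarily close to two. A limit of the same multiplier decides exactly when a fixed set point attracts all safe states under every smooth state-dependent gain bounded between positive constants. A position limit on a lightly damped oscillator illustrates the condition.
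\end{abstract}

\section{Introduction}

A common way to operate a constrained system is to plan a safe motion, track it with linear feedback, and add a safety filter against deviations from the plan. A filter based on a control barrier function (CBF)~\cite{Ames} leaves the plan untouched if the plan satisfies the CBF condition. After a large deviation, however, the filter intervenes, and its safety guarantee does not say whether the state returns to the plan.

For linear plants with an affine constraint, this question has mostly been studied for a fixed set point. The filtered loop has a nominal and an active mode, and it can be unstable although both are Hurwitz~\cite{Marchese}. A common quadratic Lyapunov function (CQLF) excludes this~\cite{Mestres}, and~\cite{Lawan} gives a frequency-domain test for one at full relative degree. Kiss, Mestres, Bartfai, Mousavi, and Ames~\cite{Kiss} settled the planar case. For a minimum-phase constraint they need no CQLF: the set point is globally exponentially stable at every constant gain. For a nonminimum-phase constraint they identify the curve that bounds its region of attraction.

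The CQLF gives more than regulation. It makes all solutions converge to each other under any bounded input~\cite{Pavlov}, so it also guarantees tracking. Global exponential stability alone does not imply this property~\cite{Duvall}, and forced piecewise linear oscillators can be chaotic~\cite{Shaw}. These facts do not decide the case of a safety filter, because a plan that satisfies the CBF condition is a special forcing. It is always locally exponentially stable, and the filter can disturb the error in only one half-plane. To our knowledge, no exact condition for tracking such plans has been published.

We therefore ask: \emph{when does the planar guarantee of~\cite{Kiss} survive a moving reference or a varying gain, and how irregular can the region of attraction be when it does not?}

We give three answers, all for a planar single-input plant with one affine minimum-phase constraint and no input bounds. First, all references with a positive CBF margin are globally tracked exactly when the nominal loop is not underdamped or a closed-form multiplier $\rho$ is at most one. The gains with this property form an interval, which can include gains at which the two modes have no common Lyapunov function of any kind. Second, whenever $\rho>1$, smooth periodic references with a positive margin produce regions of attraction whose boundaries have Hausdorff dimension arbitrarily close to two. Third, we find the exact condition under which a fixed set point attracts all safe states for every smooth state-dependent gain bounded between positive constants.

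Several tools are borrowed. The worst-case trajectory is the classical device for planar absolute stability and switched systems~\cite{Pyatnitskiy,Boscain,Margaliot}, used here with a one-sided perturbation. The energy function in Theorem~\ref{thm:track} is adapted from~\cite{Kiss}. Magnifying a small oscillation of a curve that lies along a stable manifold is an idea from the theory of homoclinic tangencies~\cite{Newhouse,GTS}. Here the saddle, the tangency, and the oscillation must all be produced by a positive CBF margin.

\section{Background}

\subsection{Safety filter and normal form}

Consider a controllable plant $\dot\bx=\mathbf A\bx+\mathbf Bu$ with $\bx\in\real^2$, $u\in\real$, and a feedback gain $\mathbf K$ such that $\mathbf A-\mathbf B\mathbf K$ is Hurwitz. The safe set is $\Cc=\{h\ge0\}$, where $h=\mathbf c^\top\bx+d$, $d>0$, and $\mathbf c^\top\mathbf B\ne0$. The filter with gain $\alpha>0$ applies the input nearest to the nominal one among those with $\dot h+\alpha h\ge0$.

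By~\cite[Sec.~II-D]{Kiss}, a linear change of state, input, and time gives
\begin{equation}\label{eq:nf}
\begin{gathered}
\dot\bxi=\Az\bxi+\bb u,\qquad h=k\xi_1+\xi_2+d,\\
\Az=\begin{bmatrix}0&1\\-1&-2\zeta\end{bmatrix},\qquad \bb=\begin{bmatrix}0\\1\end{bmatrix},
\end{gathered}
\end{equation}
where $\zeta>0$ is the nominal damping ratio and $u$ now measures the deviation from $-\mathbf K\bx$. The zero of the constraint is $-k$. We assume throughout that the constraint is minimum phase, $k>0$.

\subsection{Admissible references}

A \emph{reference} is a bounded solution $(\bxi_r,u_r)$ of~\eqref{eq:nf} on $\real$ with continuous $u_r$. Since $\Az$ contains the feedback, the nominal tracking controller is $u=u_r$. The \emph{margin} of the reference is
\[
w(t):=\tfrac{d}{dt}h(\bxi_r(t))+\alpha h(\bxi_r(t)),
\]
and the reference is \emph{admissible} if $\inf w>0$. An admissible reference is strictly safe, because
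\begin{equation}\label{eq:hr}
h(\bxi_r(t))=\int_{-\infty}^te^{-\alpha(t-s)}w(s)\,ds .
\end{equation}
The set point of~\cite{Kiss} is the case $w\equiv\alpha d$.

Put $a_0=k\alpha$, $a_1=k+\alpha$, and
\[
\bL:=\begin{bmatrix}1-a_0&2\zeta-a_1\end{bmatrix},\qquad \tA:=\Az+\bb\bL .
\]
Let $\be=\bxi-\bxi_r=(q,v)^\top$. The nominal input gives $\dot h+\alpha h=w-\bL\be$, so the filtered error obeys
\begin{equation}\label{eq:err}
\dot\be=\Az\be+\bb\,(\bL\be-w(t))_+ ,
\end{equation}
where $s_+=\max\{s,0\}$. The active matrix $\tA$ has eigenvalues $-k$ and $-\alpha$. Hence every bounded continuous $w$ is the margin of a reference, namely the bounded solution of $\dot\bxi_r=\tA\bxi_r+\bb(w-\alpha d)$. This reference is smooth and periodic if $w$ is. Here and below, smooth means $C^\infty$.

The nominal flow does not increase the Euclidean norm. If $w\ge w_0>0$, solutions that enter the set
\begin{equation}\label{eq:trap}
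\{\be:\|\bL\|\,\|\be\|<w_0\}
\end{equation}
therefore never activate the filter again. Thus every admissible reference is locally exponentially stable. Its \emph{region of attraction} $\Bc$ is the set of states $\bxi(0)$ for which $\be(t)\to0$.

For every $w\ge0$, the solutions of~\eqref{eq:err} satisfy
\begin{equation}\label{eq:incl}
\dot q=v,\qquad f_-(\be)\le\dot v\le f_+(\be),
\end{equation}
where
\[
\begin{aligned}
f_-&:=-q-2\zeta v,\\
f_+&:=f_-+(\bL\be)_+=\max\{f_-,\,-kv-\alpha(kq+v)\}.
\end{aligned}
\]
A solution of~\eqref{eq:incl} is any locally absolutely continuous function that satisfies it almost everywhere.

\section{Main results}

We first compute the largest growth of the error over one oscillation. We then show that this number decides tracking, and finally study the region of attraction when tracking fails.

\subsection{The worst-case multiplier}

Let $0<\zeta<1$ and set
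\[
\omega=\sqrt{1-\zeta^2},\quad \gamma=e^{-2\pi\zeta/\omega},\quad D(s)=s^2-2\zeta s+1 .
\]
One nominal turn takes time $2\pi/\omega$ and multiplies $\be$ by $\gamma$. The filter only raises $\dot v$, which feeds the oscillation when $v>0$ and damps it when $v<0$. We accordingly define the \emph{worst-case trajectory} by $\dot v=f_+$ for $v>0$ and $\dot v=f_-$ for $v<0$. It follows $\tA$ in the sector
\[
\Sc:=\{v>0,\ \bL\be>0\}
\]
and $\Az$ elsewhere.

Its clockwise angular speed is $Q_\pm/\|\be\|^2$, where $Q_\pm=v^2-qf_\pm$. The form $Q_-$ is positive definite. For $q\le0$ we have $Q_+\ge Q_-$, and for $q>0$, $v\ge0$ we have $Q_+=\min\{Q_-,(v+kq)(v+\alpha q)\}>0$. The trajectory from $(-1,0)$ therefore turns clockwise, reaches a point $(q_1,0)$ with $q_1>0$, and then a point $(-\rho,0)$. We call $\rho=q_1\sqrt\gamma$ the \emph{multiplier}.

Let $V_+$ on $\{v\ge0\}$ and $V_-$ on $\{v\le0\}$ be positively homogeneous of degree one and equal to one on these two arcs. Then $V_+=V_-$ on the positive $q$-axis and $V_+=\rho V_-$ on the negative $q$-axis. The identities $\nabla V_\pm\cdot\be=V_\pm$ and $\nabla V_\pm\cdot(v,f_\pm)=0$ give $\nabla V_\pm=V_\pm\,(-f_\pm,v)/Q_\pm$. Along any nonzero solution of~\eqref{eq:incl}, in the respective half-plane,
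\begin{equation}\label{eq:Vdot}
\dot V_\pm=V_\pm\,\frac{v\,(\dot v-f_\pm)}{Q_\pm}\le0 .
\end{equation}

\begin{lemma}[Closed form]\label{lem:rho}
Let $0<\zeta<1$. If $a_0=1$, then $\rho=\gamma$. Otherwise
\begin{equation}\label{eq:rho}
\rho^2=\max\{a_0,a_0^{-1}\}\;e^{-a_1T_{\rm a}-2\zeta T_{\rm n}},
\end{equation}
where the times spent per turn inside and outside $\Sc$ are
\[
\begin{aligned}
T_{\rm a}&=\left|\frac1{k-\alpha}\log\frac{kD(\alpha)}{\alpha D(k)}\right|,\\
T_{\rm n}&=\frac1\omega\left(2\pi-\arccot\frac{a_1-\zeta(1+a_0)}{\omega|1-a_0|}\right).
\end{aligned}
\]
Here $\arccot$ takes values in $(0,\pi)$, and $T_{\rm a}=|1-a_0|/(kD(k))$ if $k=\alpha$. In $\Sc$, the function $kq+v$ has the sign of $1-a_0$.
\end{lemma}
\begin{proof}
If $a_0=1$, then $a_1\ge2>2\zeta$, so $\Sc$ is empty. Otherwise use the coordinate $s=q/v$ on $\{v>0\}$. We have $\bL\be=v(1-a_0)(s-s_0)$ with $s_0=(a_1-2\zeta)/(1-a_0)$, and
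\[
1+ks_0=\frac{D(k)}{1-a_0},\qquad 1+\alpha s_0=\frac{D(\alpha)}{1-a_0}.
\]
Thus $\Sc$ is $\{s>s_0\}$ for $a_0<1$ and $\{s<s_0\}$ for $a_0>1$, which gives the sign of $kq+v$. The active mode has $\dot s=(1+ks)(1+\alpha s)$ and the nominal mode has $\dot s=1+2\zeta s+s^2$. Integrating $ds/\dot s$ over $\Sc$ gives $T_{\rm a}$ in the first case and $2\pi/\omega-T_{\rm n}$ in the second.

The quantity $Q=v^2-q\dot v$ satisfies $\dot Q=-a_1Q$ in $\Sc$ and $\dot Q=-2\zeta Q$ outside. It is continuous across $\bL\be=0$. On the other edge of $\Sc$, where $v=0$, it equals $a_0q^2$ in the active mode and $q^2$ in the nominal one. This edge is the exit for $a_0<1$ and the entrance for $a_0>1$, so $Q$ jumps by the factor $\max\{a_0,a_0^{-1}\}$. A full turn multiplies $Q$ by $\rho^2$, which proves~\eqref{eq:rho}.
\end{proof}

The worst-case trajectory requires a zero margin in $\Sc$. If $\rho>1$, a strictly weaker intervention still sustains an oscillation.

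\begin{lemma}[Closed orbits]\label{lem:closed}
Let $0<\zeta<1$ and $\rho>1$. There is a smooth function $\mu\ge0$ on $\real^2\setminus\{0\}$, positively homogeneous of degree one, such that all nonzero orbits of $\dot\be=\Az\be+\bb\mu(\be)$ are closed. Its support lies in a closed subsector of $\Sc$, on which $\mu<\bL\be$.
\end{lemma}
\begin{proof}
Take $\mu=\theta\chi\,\bL\be$, where $\theta\in[0,1]$ and $\chi$ is a smooth function of the polar angle, with values in $[0,1)$ and support in a closed subsector of $\Sc$. Since $Q$ is affine in $\dot v$, it remains positive. The logarithm of the growth per turn is the integral of $(qv+v\dot v)/Q$ over the angle. It is continuous in $\theta$ and equals $\log\gamma<0$ at $\theta=0$. At $\theta=1$ it tends to $\log\rho>0$ as $\chi$ tends to the indicator of $\Sc$. Hence it vanishes for some $\chi$ and $\theta$.
\end{proof}

Below, $\Theta_\epsilon$ denotes a smooth positive function on $\real$ with $\Theta_\epsilon(s)\ge s$ for all $s$ and equality for $s\ge\epsilon>0$.

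\subsection{Global tracking}

\begin{theorem}[Exact tracking condition]\label{thm:track}
Let $\zeta,k,\alpha,d>0$. Every admissible reference is globally asymptotically stable if and only if either $\zeta\ge1$, or $\zeta<1$ and $\rho\le1$. If $\zeta\ge1$ or $\rho<1$, there are $C,\lambda>0$, depending only on $(\zeta,k,\alpha)$, such that every solution of~\eqref{eq:incl} satisfies $\|\be(t)\|\le Ce^{-\lambda t}\|\be(0)\|$ for $t\ge0$.
\end{theorem}
\begin{proof}
Solutions of~\eqref{eq:incl} satisfy $\|\dot\be\|\le C_0\|\be\|$ for a constant $C_0$, so a nonzero solution never vanishes. On the $q$-axis both $f_\pm$ have the sign of $-q$. The zeros of $v$ are therefore isolated crossings, alternately downward at $q>0$ and upward at $q<0$.

\emph{Finitely many crossings.} Eventually $v$ has one sign. Put $g(q)=\min\{q,a_0q\}$ if it is positive and $g(q)=q$ if it is negative. The energy $H=v^2/2+\int_0^qg$ is positive definite and radially unbounded, and $\dot H\le-\min\{2\zeta,a_1\}v^2$. Hence $\be$ is bounded, and $v$ is Lipschitz and square integrable, so $v\to0$. The monotone function $q$ has a limit. A nonzero limit would keep $\dot v$ of one sign and away from zero, so $\be\to0$.

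\emph{Real nominal poles.} If $\zeta\ge1$, choose $\lambda_0>0$ with $\lambda_0+1/\lambda_0=2\zeta$. Then
\[
\tfrac d{dt}(v+\lambda_0q)\ge-(v+\lambda_0q)/\lambda_0 .
\]
After a downward crossing $v+\lambda_0q$ stays positive, which rules out an upward crossing. The previous case applies.

\emph{Infinitely many crossings.} Now $\zeta<1$. Let $V=V_\pm$ according to the sign of $v$. By~\eqref{eq:Vdot}, $V$ is nonincreasing except that it is multiplied by $\rho$ at each upward crossing. If $\rho<1$, then $V\to0$.

If $\rho=1$, consider a solution of~\eqref{eq:err} with $w\ge w_0>0$, and suppose that $V$ has a positive limit. Then $\|\be\|$ stays between positive constants. The sector $\Sc$ is nonempty, since $\rho\ne\gamma$. The angular speed is bounded, so each turn spends at least a fixed time in a fixed closed subsector of $\Sc$. There $\dot v-f_+\le-\min\{\bL\be,w_0\}$. By~\eqref{eq:Vdot}, each turn lowers $V$ by at least a fixed amount, a contradiction. Together with local stability, this proves sufficiency.

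\emph{Uniform rate.} If $\zeta\ge1$ or $\rho<1$, we have shown that all solutions of~\eqref{eq:incl} tend to zero. Those with $\|\be(0)\|=1$ form a compact set under locally uniform convergence, by the Arzel\`a--Ascoli theorem and the integrated form of~\eqref{eq:incl}. Hence they all reach $\|\be\|<1/2$ before a common time. Homogeneity, time invariance, and $\|\dot\be\|\le C_0\|\be\|$ give the exponential bound.

\emph{Necessity.} Let $\zeta<1$, $\rho>1$, and let $\bz(t)$ be a closed orbit from Lemma~\ref{lem:closed}. Let $\epsilon>0$ be the minimum of $\bL\bz-\mu(\bz)$ over the part of the orbit in the support of $\mu$. The margin $w=\Theta_\epsilon(\bL\bz-\mu(\bz))$ is smooth, periodic, and positive, and $(\bL\bz-w)_+=\mu(\bz)$. Thus $\bz$ is a nonzero periodic solution of~\eqref{eq:err}.
\end{proof}

\begin{remark}[Common Lyapunov functions]\label{rem:clf}
The modes have a CQLF exactly when $\Az\tA$ has no negative real eigenvalue (see~\cite{Mestres}), which here reads $(1-\sqrt{a_0})^2<2\zeta a_1$. If $\zeta<1$ and $\rho>\sqrt\gamma$, then $q_1>1$. Following the upper worst-case arc and its reflection through the origin alternately then gives an unbounded solution of the system that switches between $\Az$ and $\tA$. In the range $\sqrt\gamma<\rho\le1$, all admissible references are therefore tracked although the modes have no common Lyapunov function.
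\end{remark}

To express the condition in terms of the gain, define
\[
R(k):=\frac{\sqrt{D(k)}}{k}\exp\left[-\frac\zeta\omega\left(2\pi-\arccot\frac{k-\zeta}\omega\right)\right].
\]
Differentiation gives $(\log R)'=-1/(kD(k))$, and $R$ decreases from $\infty$ to $\gamma$ on $(0,\infty)$. Let $k_*=k_*(\zeta)$ be the unique solution of $R(k_*)=1$.

\begin{theorem}[Interval of tracking gains]\label{thm:gain}
Let $0<\zeta<1$ and $k>0$. As a function of $\alpha$, the multiplier decreases strictly from $R(k)$ to $\gamma$ on $(0,1/k]$ and increases strictly from $\gamma$ to $R(1/k)$ on $[1/k,\infty)$. The gains at which all admissible references are globally asymptotically stable thus form an interval with $1/k$ in its interior. It is all of $(0,\infty)$ if and only if $k_*\le k\le1/k_*$.
\end{theorem}
\begin{proof}
Let $\alpha'<\alpha\le1/k$ or $\alpha'>\alpha\ge1/k$. By the sign statement in Lemma~\ref{lem:rho}, replacing $\alpha$ by $\alpha'$ does not decrease $f_+$ on $\{v>0\}$, and increases it on an open sector. Applying~\eqref{eq:Vdot} for the gain $\alpha'$ to the worst-case trajectory for $\alpha$ gives $\rho(\alpha)<\rho(\alpha')$.

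Formula~\eqref{eq:rho} shows that $\rho$ is continuous in $\alpha$. As $\alpha\to0$, we have $a_1T_{\rm a}=\log\bigl(k/(\alpha D(k))\bigr)+o(1)$, so $\rho\to R(k)$. The formula is invariant under $(k,\alpha)\mapsto(1/k,1/\alpha)$, which gives the other limit. The rest follows from Theorem~\ref{thm:track}.
\end{proof}

\subsection{Region of attraction for $\rho>1$}

For a fixed set point and a constant gain, the boundary of the region of attraction is empty or a single curve~\cite{Kiss}. For periodic references, no bound on its dimension below two holds once $\rho$ exceeds one.

\begin{theorem}[Boundaries of nearly full dimension]\label{thm:dim}
Let $0<\zeta<1$, $k,\alpha,d>0$, and $\rho>1$.
\begin{enumerate}
\item[(a)] For every $s<2$ there is a smooth periodic admissible reference with $\dim_{\rm H}(\partial\Bc\cap\Cc)>s$.
\item[(b)] There is a smooth periodic admissible reference for which the filtered loop has a second asymptotically stable periodic solution, and this solution is safe.
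\end{enumerate}
\end{theorem}

We build the margin from pieces. Write $\bE_t=e^{\Az t}$ and $\bF_t=e^{\tA t}$. A \emph{schedule} is a piecewise smooth margin on a compact interval, with positive infimum. Its \emph{map} sends the initial value of~\eqref{eq:err} to the final value. A schedule is \emph{regular} on a compact set $\Kc$ if, along each solution from $\Kc$, the function $\bL\be-w$ has nonzero limits at the ends of each piece and only simple zeros inside. Its map is then smooth near $\Kc$.

A piece is \emph{idle} if $w$ is a constant, at least one, so large that $\bL\be<w$ for all solutions under consideration. Only a compact set of solutions is used in the end, so these constants can be fixed last. An idle turn, of duration $2\pi/\omega$, multiplies $\be$ by $\gamma$.

\begin{lemma}[Short pieces]\label{lem:short}
Let $\Kc$ be compact.
\begin{enumerate}
\item[(a)] Suppose that $0<s_-<\bL\be<s_+$ on $\Kc$, and let $\varrho$ be a smooth positive probability density on $[s_-,s_+]$. There is a function $\psi$ with $\psi''=\varrho$ and, for all small $\delta>0$, a regular schedule of duration $\delta$ with values in $[s_-,s_+]$ whose map is $\bE_\delta(\be+\delta\bb\,\psi(\bL\be))+O(\delta^2)$ in $C^1(\Kc)$.
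\item[(b)] The jumps of a schedule that is regular on $\Kc$ can be smoothed with arbitrarily small changes of its infimum and of its map in $C^1(\Kc)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), define $W:[0,1]\to[s_-,s_+]$ by $\int_{W(\vartheta)}^{s_+}\varrho=\vartheta$, and take $w(t)=W(t/\delta)$. In the time $\vartheta=t/\delta$,
\[
d\be/d\vartheta=\delta\,[\Az\be+\bb(\bL\be-W(\vartheta))_+].
\]
At $\delta=0$ the function $\bL\be-W$ has one zero, which is simple and interior. By the implicit function theorem, the switching time, and hence the final value, is smooth in the initial value and $\delta$ near $\delta=0$. Expansion in $\delta$ gives the claim with $\psi(s)=\int_0^1(s-W(\vartheta))_+d\vartheta$.

For (b), let $w_-$ and $w_+$ be the smoothly extended pieces that meet at $t_0$. At $t=t_0+\delta\vartheta$ use $(1-\chi(\vartheta))w_-(t)+\chi(\vartheta)w_+(t)$, where $\chi$ is a smooth step from $0$ to $1$, flat at both ends, with $\chi'>0$ on $(0,1)$. At $\delta=0$, regularity shows that $\bL\be-w$ has at most one zero in $\vartheta$, which is simple and interior. As in (a), the map across the short interval tends to the identity in $C^1$. So does the map that it replaces.
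\end{proof}

In the next lemma it is essential that $w_0$ does not depend on $\varphi$, because this keeps the set~\eqref{eq:trap} fixed.

\begin{lemma}[Shaping the period map]\label{lem:shape}
Let $0<\zeta<1$ and $\rho>1$. There are linear coordinates $(x,y)$ for $\be$, an interval $I=[1-\Delta,1+\Delta]$ with $0<\Delta\le1/4$, and $w_0>0$ with the following property. For every smooth $\varphi:I\to(0,\infty)$ and every $\epsilon>0$, there are a smooth periodic margin $w\ge w_0$ and numbers $y_0\in\real$, $\sigma>0$ with $|y_0|+\sigma\le\epsilon$ such that, in the coordinates $(x,Y)$ given by $y=y_0+\sigma Y$, the period map $P$ of~\eqref{eq:err} is within $\epsilon$ of
\[
(x,Y)\mapsto(\varphi(x),0)
\]
in $C^1$ on $\Rc=I\times[-1,1]$. Moreover, $\bxi_r(0)+\be\in\Cc$ for all $\be\in\Rc$.
\end{lemma}
\begin{proof}
We first construct a schedule whose map is an affine saddle. We then turn a segment into its stable direction, bend the segment slightly, and let the saddle magnify the bend.

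\emph{Amplification.} Remove a small angle from each side of $\Sc$ to obtain a closed sector. Follow $\tA$ in this sector and $\Az$ outside, starting at a unit vector $\bu$ on its entrance ray. If the two phases last $t_{\rm a}$ and $t_{\rm n}$, then $\bM=\bE_{t_{\rm n}}\bF_{t_{\rm a}}$ satisfies
\[
\bM\bu=r\bu,\qquad \bL\bF_t\bu>0\quad(0\le t\le t_{\rm a}).
\]
The number $r$ is continuous in the removed angle, is below $\rho$ by~\eqref{eq:Vdot}, and tends to $\rho$ as the angle tends to zero. There are thus arbitrarily small angles for which $r>1$ and $\log r/\log\gamma$ is irrational. Since $0<\det\bM<1$, the other eigenvalue $r'$ lies in $(0,1/r)$. Let $\bu'$ be its eigenvector, and write $\be=x\bu+y\bu'$.

We claim that $\bg=\int_0^{t_{\rm a}}\bE_{t_{\rm n}}\bF_{t_{\rm a}-t}\bb\,dt$ has a positive $x$-coordinate when the angle is small. By continuity it suffices to treat angle zero. On both edges of $\Sc$ the vectors $\Az\be$ and $\tA\be$ are parallel. Each linear flow transports its own velocity, so $\tA\bu$ is an eigenvector of $\bM$. It is not parallel to $\bu$, because $Q_+>0$, so it is parallel to $\bu'$. The matrix $\bE_{t_{\rm n}}\bF_{t_{\rm a}-t}$ therefore sends $\be(t)=\bF_t\bu$ to $\rho\bu$ and $\dot\be(t)$ to a multiple of $\bu'$. In the basis $\be(t),\dot\be(t)$, the first coordinate of $\bb$ is $v/Q_+$, which is positive for $0<t<t_{\rm a}$. This proves the claim. Fix an angle with all these properties.

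Let $\bp=(\bM-\mathbf I)^{-1}\bg$, with coordinates $(p_x,p_y)$, so that $p_x>0$. A \emph{pump} of level $c>0$ holds $w=c$ for time $t_{\rm a}$ and is then idle for time $t_{\rm n}$. For $\theta>0$ small and $x_0$ large, all solutions from
\[
\Omega_c=\{x\ge cx_0,\ |y|\le\theta x\}
\]
have $\bL\be>c$ throughout the first phase. On $\Omega_c$ the pump is thus the affine map
\[
\be\mapsto\bM\be-c\bg=c\bp+\bM(\be-c\bp).
\]
Taking also $x_0>p_x$ and $\theta x_0\ge|p_y|$ makes it send $\Omega_c$ into itself.

\emph{A saddle.} On $\Omega_1$, a sequence of $n\ge1$ pumps of level one and $n'\ge1$ idle turns acts as $\be\mapsto\gamma^{n'}(\bp+\bM^n(\be-\bp))$. Its linear part is $\operatorname{diag}(\Lambda,\Lambda')$, where $\Lambda=\gamma^{n'}r^n$ and $0<\Lambda\Lambda'<1$. By irrationality, $\Lambda>1$ can be taken arbitrarily close to one. The fixed point $(x_1,y_1)$ satisfies
\[
x_1=p_x\frac{\Lambda-\gamma^{n'}}{\Lambda-1},\qquad |y_1|\le|p_y| .
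\]
Fix $n,n'$ with $\Lambda>1$ and $x_1\ge2x_0$, and put $\beta=y_1/x_1$, so that $|\beta|\le\theta/2$. For $\bar x>0$, the same sequence at level $\bar x/x_1$ acts as
\begin{equation}\label{eq:saddle}
(x,y)\mapsto\bigl(\bar x+\Lambda(x-\bar x),\ \beta\bar x+\Lambda'(y-\beta\bar x)\bigr)
\end{equation}
on the half-strip $\{x\ge\bar x/2,\ |y|\le\theta\bar x/2\}\subset\Omega_{\bar x/x_1}$.

\emph{Turning.} Follow $\bz(t)=\bE_t\bu$ for $J$ turns. Since $\bL\bu>0$, this time span contains $J-1$ complete \emph{windows}, that is, open intervals of length $\pi/\omega$ on which $\bL\bz>0$. In each of them except the first and the last, mark the central interval of length $\tau$. Let $\bn(t)$ start at $\bu$ and follow $\tA$ on the marked intervals and $\Az$ elsewhere. Let $G_1(\tau)$ be its final $x$-coordinate. This function is analytic, and $G_1(0)=\gamma^J>0$.

Because $\tA$ has an invariant line, its flow over time $\pi/\omega$ turns every vector clockwise by at most some fixed angle less than $\pi$. The nominal flow turns every vector by exactly $\pi$ in that time. For $J$ large and $\tau=\pi/\omega$, the vector $\bn$ therefore ends more than $\pi$ behind $\bz$. At some smaller $\tau$ the lag is exactly $\pi$, and there $G_1<0$. Fix $J$ and a zero $\tau_0\in(0,\pi/\omega)$ at which $G_1$ changes sign.

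At $\tau=\tau_0$ the final value of $\bn$ is parallel to $\bu'$. Thus $\bn=\bz$ in the first window, while $\bn$ and $\bz$ are not parallel in the last. The vector $\bz$ has the same direction at the start of every window, so the $q$-component $n_q$ of $\bn$ cannot vanish at the start of both. Under the nominal flow its zeros are simple and $\pi/\omega$ apart. Hence $n_q$ changes sign inside one of these two windows. Choose $t_1<t_2$ in that window with
\begin{equation}\label{eq:signs}
n_q(t_1)\,n_q(t_2)<0,\qquad \bL\bn(t_i)\ne0 .
\end{equation}

To realize this switching pattern, let $\hat\bz$ solve $\dot{\hat\bz}=\Az\hat\bz+\bb\mu$ from $\bu$, where $\mu$ equals a small constant $\mu_0>0$ on the marked intervals and zero elsewhere. Put $w=\bL\hat\bz-\mu_0$ on these intervals, and make the rest idle. For small $\mu_0$ this margin is positive. Solutions from a small rectangle $U=I\times[-\Delta,\Delta]$ activate the filter exactly on the marked intervals. The map on $U$ is therefore affine, with $x$-component
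\[
G_0(\tau)+G_1(\tau)x+G_2(\tau)y .
\]
We fix $\mu_0$, then $\Delta$, so small that, for all $\tau$ near $\tau_0$, the image of $U$ lies in
\begin{equation}\label{eq:target}
\{\gamma^J/2<x<2\gamma^J,\ |y|<\theta\gamma^J/4\},
\end{equation}
and the affine functions $l_i(x,y)=\bL\be(t_i)$ map $U$ into a fixed interval $(s_-,s_+)$ with $s_->0$. Let $2w_0>0$ be a lower bound for these schedules and for the numbers $1$, $s_-$, and $\gamma^J/(2x_1)$. Nothing so far depends on $\varphi$ or $\epsilon$.

\emph{Bending.} On $[t_i,t_i+\delta]$, $i=1,2$, replace the idle margin by a piece from Lemma~\ref{lem:short}(a). As $\delta\to0$ and $\tau\to\tau_0$, the map changes by $O(\delta)$ in $C^1(U)$. Its $x$-component changes by $\delta\,\Xi+o(\delta)$, where
\[
\Xi=\kappa_1\,\psi_1\circ l_1+\kappa_2\,\psi_2\circ l_2
\]
is evaluated at $\tau_0$. Here $\kappa_i$ is the final $x$-coordinate of a displacement $\bb$ made at time $t_i$. The linear flow preserves orientation, carries $\bn(t_i)$ to the same nonzero multiple of $\bu'$ for both $i$, and $\det[\bn(t_i)\ \bb]=n_q(t_i)$. Hence~\eqref{eq:signs} gives $\kappa_1\kappa_2<0$. Also $\partial_xl_i=\bL\bn(t_i)\ne0$, so the two coefficients in
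\[
\partial_x^2\Xi=\textstyle\sum_i\kappa_i(\partial_xl_i)^2\,\varrho_i\circ l_i
\]
have opposite signs. Every smooth function on $I$ is a difference of two smooth positive functions. Moreover, any small multiple of a smooth positive function on a compact subinterval of $(s_-,s_+)$ extends to a smooth positive probability density. On a given horizontal segment of $U$, we can thus make $\Xi$ equal to a small positive multiple of any smooth function, up to an affine term.

\emph{Assembly.} Fix $j\ge1$ so large that $\gamma^{-j}\varphi\ge2\gamma^J$ on $I$ and that the linear system
\[
x_*=G_0(\tau_0)+G_2(\tau_0)y_*,\qquad y_*=\gamma^j\beta x_*
\]
is nonsingular, with $|y_*|<\min\{\epsilon,\Delta\}$. Then $x_*\in(\gamma^J/2,2\gamma^J)$ by~\eqref{eq:target}. Choose the densities so that
\[
\Xi(x,y_*)=\nu\gamma^{-j}\varphi(x)+c_0+c_1x,\qquad \nu>0 .
\]
For a large integer $m$, put $\delta=\Lambda^{-m}/\nu$ and $\sigma=(\Lambda'/\Lambda)^{m/2}$. Since $\Lambda\Lambda'<1$,
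\begin{equation}\label{eq:scales}
\sigma=o(\Lambda^{-m}),\qquad (\Lambda')^m=o(\sigma).
\end{equation}
Because $G_1$ changes sign at $\tau_0$, there are $\tau_m\to\tau_0$ with $G_1(\tau_m)=-\delta c_1$. Define $(\bar x,y_0)$ by
\[
\begin{gathered}
(1-\Lambda^{-m})\bar x=G_0(\tau_m)+G_2(\tau_m)y_0+\delta c_0,\\
y_0=\gamma^j\beta\bar x .
\end{gathered}
\]
Then $(\bar x,y_0)\to(x_*,y_*)$, so $\Rc\subset U$ and $|y_0|+\sigma\le\epsilon$ for large $m$. After the bent turning schedule, the $x$-coordinate is
\[
\bar x+\Lambda^{-m}\bigl(\gamma^{-j}\varphi(x)-\bar x+o(1)\bigr)
\]
in $C^1(\Rc)$. The $y$-coordinate is bounded in $C^1(\Rc)$ and has modulus below $\theta\bar x/2$.

Now apply~\eqref{eq:saddle} $m$ times. Since $\gamma^{-j}\varphi>\bar x$, all iterates stay in the half-strip where that formula holds. Finish with $j$ idle turns. The final $x$-coordinate is $\varphi(x)+o(1)$ and the final $y$-coordinate is $y_0+O((\Lambda')^m)$, both in $C^1(\Rc)$. By~\eqref{eq:scales}, the final value of $Y$ is $o(1)$.

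Fix $m$ large and repeat the whole schedule periodically. Fix the idle constants, taking the last one so large that it also exceeds $\bL\be$ on $\Rc$ and that~\eqref{eq:hr} gives $h(\bxi_r(0)+\be)>0$ on $\Rc$. The resulting margin is at least $2w_0$ and is regular on $\Rc$. Smoothing it by Lemma~\ref{lem:short}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
For (b), take $\varphi\equiv1$ and $\epsilon$ small. Then $P$ is a contraction of $\Rc$ into its interior. Its fixed point gives an asymptotically stable periodic solution with $\be\ne0$, which starts in $\Cc$ and hence stays there.

For (a), fix $\epsilon\in(0,1/4)$ so small that $\{|x|\le2\epsilon,\ |y|\le\epsilon\}$ lies in~\eqref{eq:trap}. For an integer $N\ge2$, apply Lemma~\ref{lem:shape} to
\[
\varphi(x)=\epsilon+2\sin^2\frac{\pi N(x-1+\Delta)}{2\Delta}.
\]
We identify initial states with their errors and use the maximum norm in $(x,Y)$. On $\Rc$, the map $P$ has Lipschitz constant at most $C_N=\pi N/\Delta+1$. The function $\varphi$ increases on $N$ closed intervals $I_1,\dots,I_N$, separated by gaps $\Delta/N$. Let $\Rc_i=I_i\times[-1,1]$. Then $P(\Rc_i)\subset\{|Y|\le1\}$. The left side of $\Rc_i$ is mapped into~\eqref{eq:trap} and to the left of $\Rc$, and the right side is mapped to the right of $\Rc$.

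\emph{Boundary points.} The image of a path that crosses $\Rc_i$ from side to side thus contains, for each $i'$, a subpath that crosses $\Rc_{i'}$. Fix $Y_0\in[-1,1]$ and a sequence $(i_n)_{n\ge0}$ in $\Sigma_N=\{1,\dots,N\}^{\mathbb N}$. Induction gives nested compact segments $Z_n\subset\{Y=Y_0\}$ such that $P^n(Z_n)$ lies in $\Rc_{i_n}$ and joins its two sides. Each $Z_n$ contains a point of $\Bc$, since the left side of $\Rc_{i_n}$ lies in $\Bc$. An accumulation point of these points belongs to every $Z_n$. Its orbit stays in $\Rc$, so it does not converge to zero. It is therefore a point of $\partial\Bc$ with itinerary $(i_n)$.

\emph{Dimension.} Let $Z\subset\partial\Bc\cap\Cc$ consist of the boundary points whose forward orbits stay in $\bigcup_i\Rc_i$. We have shown that the map assigning to a point its itinerary and its coordinate $Y$ sends $Z$ onto $\Sigma_N\times[-1,1]$. Give two sequences the distance $C_N^{-n}$ if they first differ at index $n$. Points with such itineraries are at least $C_N^{-n}\Delta/N$ apart, so this map is Lipschitz. Under the product of the uniform Bernoulli measure and Lebesgue measure, a set of diameter $t$ has mass $O(t^{1+\log N/\log C_N})$. By the mass distribution principle~\cite{Falconer}, this exponent bounds the Hausdorff dimension of the product from below. Lipschitz maps do not increase dimension, so
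\[
\dim_{\rm H}(\partial\Bc\cap\Cc)\ge1+\frac{\log N}{\log(\pi N/\Delta+1)} .
\]
Since $\Delta$ is independent of $N$, the right side tends to two.
\end{proof}

\section{Example: a position limit}

Consider the oscillator~\eqref{eq:nf} with the position limit $\xi_1+d_0\ge0$, $d_0>0$. The high-order construction~\cite{Xiao} with first slope $\alpha_e$ uses the barrier $\alpha_e\xi_1+\xi_2+\alpha_ed_0$, so our results apply with $k=\alpha_e$. The origin is globally exponentially stable for all positive slopes~\cite[Remark~1]{Kiss}.

Take equal slopes, $\alpha_e=\alpha$. Then $a_1T_{\rm a}=2|1-\alpha^2|/D(\alpha)$ and $T_{\rm n}$ are bounded, so~\eqref{eq:rho} gives $\rho\to\infty$ as $\alpha\to0$ or $\alpha\to\infty$. For every underdamped loop, both sufficiently cautious and sufficiently aggressive equal slopes therefore lose global tracking of some admissible reference.

For $\zeta=0.1$, evaluating the formulas gives the following rounded ranges, in units of the natural frequency. A CQLF exists for $0.54<\alpha<1.86$. Remark~\ref{rem:clf} excludes every common Lyapunov function outside $0.35\le\alpha\le2.86$. All admissible references are globally tracked exactly for
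\[
0.235\le\alpha\le4.25 .
\]
At $\alpha=10$ we have $\rho\approx2.27$, and Theorem~\ref{thm:dim} applies. Unequal slopes offer a remedy: if $\alpha_e\alpha=1$, global tracking holds for every $\zeta>0$.

\section{Beyond constant gains}

The multiplier also limits the guarantee of~\cite{Kiss} in the absence of forcing. Fix the set point at the origin and let the gain depend on the state, as it does, for instance, in optimal-decay filters~\cite{Zeng}. With $\bxi=(q,v)^\top$, the loop is the autonomous system
\begin{equation}\label{eq:state}
\dot q=v,\qquad \dot v=\max\{f_-,\,-kv-\alpha(\bxi)h(\bxi)\}.
\end{equation}

\begin{theorem}[State-dependent gains]\label{thm:state}
Let $\zeta,k,d>0$, and consider smooth gains $\alpha(\bxi)$ bounded between positive constants. If $\zeta\ge1$, or if $\zeta<1$ and $k\ge k_*(\zeta)$, then for every such gain all solutions of~\eqref{eq:state} starting in $\Cc$ converge exponentially to the origin. Otherwise some such gain produces a periodic orbit in the interior of $\Cc$.
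\end{theorem}
\begin{proof}
For the first claim, choose $0<\alpha_0\le\min\{\inf\alpha,1/k\}$. The set $\Cc$ is forward invariant, and on it $\alpha h\ge\alpha_0h>\alpha_0(kq+v)$. Safe solutions therefore satisfy~\eqref{eq:incl} for the gain $\alpha_0$. If $\zeta<1$, Theorem~\ref{thm:gain} gives $\rho(\alpha_0)<R(k)\le1$. In both cases Theorem~\ref{thm:track} applies.

If $\zeta<1$ and $k<k_*$, choose $\alpha_0<1/k$ with $\rho(\alpha_0)>1$. Take a closed orbit $\bz$ from Lemma~\ref{lem:closed} for this gain, small enough that $h(\bz)>0$. On the support of $\mu$, Lemmas~\ref{lem:rho} and~\ref{lem:closed} give
\[
-\dot h=\alpha_0(kq+v)+\bL\bz-\mu\ge\epsilon
\]
for some $\epsilon>0$. Define $\alpha=\Theta_\epsilon(-\dot h)/h$ on the orbit. The orbit is a smooth embedded circle, so $\alpha$ extends to a smooth function on the plane bounded between positive constants. Along the orbit, the filter input is $(\mu-\dot h-\Theta_\epsilon(-\dot h))_+=\mu$. Hence $\bz$ solves~\eqref{eq:state}.
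\end{proof}

\section{Conclusion}

For a planar single-input linear loop with one affine constraint, minimum phase guarantees recovery of a fixed interior set point at any constant gain. The guarantee extends to all admissible references exactly when the nominal loop does not oscillate or $\rho\le1$. Beyond this threshold, a safe periodic plan can coexist with another stable oscillation, and its region of attraction can have a boundary of nearly full dimension. The small-gain limit of $\rho$ gives the corresponding threshold for state-dependent gains. For design, the normalized gain $\alpha=1/k$ always ensures global tracking. The references in Theorem~\ref{thm:dim} are specially constructed and may have long periods and rapidly varying inputs. We have not determined the threshold for narrower classes such as sinusoids.

\end{document}
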